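# Logical Analysis of Data: The Price of Justification

Claude

*Autonomous unpublished manuscript*

**Abstract**

A rule-based classifier is justified by a data set if it makes no error on the data and each of its rules, positive or negative, covers some observation. Boros, Crama, Hammer, Ibaraki, Kogan and Makino called such classifiers bi-theories, and showed that every consistent binary data set has one. We prove that two natural strengthenings of this theorem are false. First, justification cannot be obtained at polynomial cost. For infinitely many $s$, there is a data set of $M=s^{(1/2+o(1))\log_2 s}$ observations which has a justified classifier with $s$ rules, but for which, after one observation is deleted, every bi-theory requires Boolean circuits of size $M^{1-o(1)}$. The growth rate $s^{\Theta(\log s)}$ is optimal when the positive rules have bounded degree, as they do here. Second, support cannot be required of all prime implicants of a classifier and of its negation. We give a data set on six variables for which no error-free classifier meets this requirement, and we show that deciding whether one exists is NP-hard.

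## 1 Introduction

A person affected by an automated decision may ask which rule produced it, and which past case stands behind that rule. Logical Analysis of Data [5] provides a setting in which both questions can be answered. Within it, Boros et al. [2] studied classifiers that decide every possible case, and do so only by rules which some observation supports and none contradicts. They proved that these *bi-theories* always exist, and that they include reasonable decision trees and the usual nearest neighbor classifiers.

Existence says nothing about size. If the data are explained by a few rules, one would hope that they can also be justified by a few rules, especially when all but one of the given rules already have support. We show that this hope fails. The requirement of support can force every bi-theory to store essentially the whole data set, however the classifier is represented. We also show that the existence theorem becomes false if every prime implicant counts as a rule.

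The rest of this section gives an example and relates our results to earlier work. Section 2 contains the definitions, Section 3 states and interprets the results, and Section 4 lists some open questions. All proofs are in Appendix A.

### 1.1 An example

Suppose that drugs $a_1,a_2$ of one family interact with drugs $b_1,b_2$ of another, so that a patient has a reaction exactly when $(a_1\vee a_2)(b_1\vee b_2)=1$. A clinic has four records and two new patients, $u$ and $v$.

| | $a_1$ | $a_2$ | $b_1$ | $b_2$ | Reaction |
|---|---|---|---|---|---|
| Record 1 | 1 | 0 | 0 | 1 | yes |
| Record 2 | 0 | 1 | 1 | 0 | yes |
| Record 3 | 1 | 0 | 0 | 0 | no |
| Record 4 | 0 | 0 | 1 | 0 | no |
| $u$ | 1 | 0 | 1 | 0 | ? |
| $v$ | 0 | 1 | 0 | 1 | ? |

A conjunctive rule covering $u$ and Record 1 also covers Record 3. One covering $u$ and Record 2 also covers Record 4. Hence no supported and uncontradicted rule predicts a reaction for $u$, and every justified classifier calls $u$ negative. A similar check shows that it calls $v$ positive.

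Had the clinic also recorded a patient on $a_2$ alone and a patient on $b_2$ alone, the answer for $v$ would be negative as well. The answers for $u$ and $v$ thus report which records are on file. Our construction produces far more such patients than there are rules in the underlying law.

### 1.2 Justification and its price

Suppose that a function of $n$ variables and its negation have disjunctive normal forms with $s$ terms in total. By a theorem of Ehrenfeucht and Haussler [7], it has a decision tree with $\exp(O(\log n\log^2 s))$ leaves. Pruning this tree gives a bi-theory for any sample of the function, so the price of justification is at most quasi-polynomial.

The closest earlier lower bound that we know is due to Jukna, Razborov, Savický and Wegener [11], who showed that decision trees may need $\exp(\Omega(\log^2 s))$ leaves. This does not bound the size of bi-theories, since each of their functions is a bi-theory of its own truth table with at most $s$ rules. We obtain a bound of the same order for all bi-theories, even when they are represented by unrestricted circuits. The AND–OR formulas that we use are of a standard kind; the new ingredient is the choice of the data.

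Brown et al. [3] showed that high accuracy can force a learner to memorize its sample. Here the cause is different: the target function is fixed and may be known to the learner, and memorization is forced by justification alone.

Our second question comes from Section 1.2 of [2], where the rules of a classifier are informally identified with the prime implicants of the function and of its negation. The theorems of [2] only require that *some* set of supported rules represent the classifier. The distinction matters because any prime implicant may be offered as a sufficient reason for a decision [6]; see [10] for such reasons under domain constraints. We show that the stronger requirement cannot always be met.

## 2 Notations and definitions

Let $\mathbb B=\{0,1\}$. Logarithms are in base 2. A *term* is a satisfiable conjunction of literals, and its *degree* is the number of these literals. We identify a term with the subcube of points that it *covers*. The smallest subcube containing $x$ and $y$ is denoted by $[x,y]$.

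A *partially defined Boolean function* (pdBf) is a pair $(T,F)$ of disjoint subsets of $\mathbb B^n$, not both empty. Their elements are the positive and negative *observations*. An *extension* is a Boolean function equal to 1 on $T$ and to 0 on $F$. A *pattern* is a term which meets $T$ but not $F$, and a *co-pattern* is a term which meets $F$ but not $T$.

A *rule system* for a function $g$ consists of a disjunctive normal form (DNF) of $g$ and a DNF of $\overline g$. Their terms are the *positive* and *negative rules*, respectively. The system is *consistent* with $(T,F)$ if $g$ is an extension. It is *justified* if, in addition, every rule covers an observation. A *bi-theory* is a function that has a justified rule system.

The *closure* $(T^+,F^+)$ was introduced in [2]. The set $F^+$ consists of the points covered by no pattern, and $T^+$ of those covered by no co-pattern. Thus every bi-theory equals 0 on $F^+$ and 1 on $T^+$.

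We call $S\subseteq T\cup F$ a *set of precedents* if there is a justified rule system in which every rule covers a member of $S$. Such a set is enough to keep on file in order to defend all decisions.

A *circuit* is a nonempty sequence of arbitrary two-input Boolean gates, the last of which is the output.

## 3 Main results

### 3.1 Forced classifications

For integers $d,r\ge2$ and $m\ge1$, consider the function

$$
f=\bigvee_{i=1}^{m}\ \bigwedge_{l=1}^{d}\ \bigvee_{j\in\mathbb Z_r}x_{ilj} \tag{1}
$$

of $n=mdr$ variables. It has a rule system with $mr^d$ positive rules of degree $d$ and $d^m$ negative rules of degree $mr$. Put

$$N=r^{(d-1)m}.$$

The closure of a sample of this one function can take arbitrarily prescribed values on $N$ unobserved points.

**Theorem 3.1.** *There are sets $P,T\subseteq\mathbb B^n$ with $|P|=N$, and a set $F_H\subseteq \mathbb B^n$ for every $H\subseteq P$, such that:*

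(i) *$f$ is an extension of $(T,F_H)$, and no point of $P$ is an observation;*

(ii) *$N\le |T|+|F_H|\le mrd^mN$;*

(iii) *the closure of $(T,F_H)$ satisfies $H\subseteq F_H^+$ and $P\setminus H\subseteq T^+$.*

We call the points of $P$ *probes*. Anyone who evaluates a bi-theory of $(T,F_H)$ on the probes recovers $H$, and hence the entire data set.

**Theorem 3.2.** *The pdBfs of Theorem 3.1 can be chosen so that the following hold.*

(a) *For every $H$, every justified rule system for $(T,F_H)$ has at least $|H|$ negative rules of degree at least $(d-1)m$. Every set of precedents has at least $|H|$ elements.*

(b) *For all but a fraction at most $2^{-N/2}$ of the sets $H$, every circuit computing a bi-theory of $(T,F_H)$ has more than $N/(4\log(4n+4N))$ gates.*

Taking $H=P$ in (a) gives an explicit example. The bound on precedents also applies to condensed nearest neighbor classifiers. Indeed, nearest neighbor classification under a subcube monotone similarity measure, such as a weighted Hamming distance, is a bi-theory of its prototypes [2, Theorem 3.16]. Prototypes chosen among the observations therefore form a set of precedents whenever they classify all observations correctly.

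These costs arise only because the classifier must decide every point. If it could abstain, we would simply discard the unsupported rules of $f$.

### 3.2 Sharpness of the bounds

The following upper bounds come from classical decision tree arguments: part (a) from the method of [7], and part (b) from that of [1] (see also [4]). We write $\binom n{\le K}=\sum_{i\le K}\binom ni$.

**Proposition 3.3.** *Suppose that a pdBf has a consistent rule system whose positive rules have degree at most $d$, where $d\ge2$, and together involve at most $n$ variables.*

(a) *If there are at most $q$ negative rules, where $q\ge1$, then some justified rule system has at most $\binom n{\le K}$ negative rules and at most $\binom n{\le K+1}$ rules in all, where $K=\lfloor \log q/\log\frac d{d-1}\rfloor$.*

(b) *If the negative rules have degree at most $k$, then some justified rule system has only rules of degree at most $dk$.*

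In particular, for fixed $d$, a consistent system of $s$ rules can be replaced by a justified system of $s^{O(\log s)}$ rules, since we may take $n=ds$.

For $d=2$ the upper and lower bounds agree more closely. Consider the pdBfs on $\mathbb B^n$ that have a consistent rule system with positive rules of degree at most 2 and with at most $2^m$ negative rules. Let $\beta(n,m)$ be the least number such that each of them has a justified system with at most $\beta(n,m)$ negative rules.

Similarly, let $\delta(d,k)$ be the least degree that always suffices for a justified system, given a consistent system with positive and negative rules of degrees at most $d$ and $k$.

**Corollary 3.4.** *For $1\le m\le n/4$ and $d,k\ge2$,*

$$
\left\lfloor\frac n{2m}\right\rfloor^m\le\beta(n,m)\le\left(\frac{\mathrm en}m\right)^m
\qquad\text{and}\qquad
(d-1)\left\lfloor\frac k2\right\rfloor\le\delta(d,k)\le dk .
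$$

Both upper bounds are achieved by decision trees. Bi-theories form a larger family than reasonable decision trees [2], but in these worst cases the extra freedom saves only a factor $2^{O(m)}$ in the number of negative rules, and a constant factor in the degree.

### 3.3 Deleting one observation

In the samples above, many rules of $f$ lack support. The main lower bound shows that one unsupported rule is enough.

**Theorem 3.5.** *For infinitely many $s$, there is a pdBf $(T,F)$ with at most $s$ variables and*

$$M=s^{(1/2+o(1))\log s}$$

*observations, together with an observation $b^\circ\in F$, such that:*

(i) *$(T,F)$ has a justified rule system with $s$ rules, whose positive rules have degree 4;*

(ii) *every circuit computing a bi-theory of $(T,F\setminus\{b^\circ\})$ has at least $M^{1-o(1)}$ gates.*

Since $s=M^{o(1)}$, every DNF of such a bi-theory, and every DNF of its negation, also has at least $M^{1-o(1)}$ terms.

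This bound is sharp in two senses. By Proposition 3.3, $s^{O(\log s)}$ justified rules suffice after the deletion. A pruned decision tree also gives a justified system with at most $M$ rules. The deletion leaves the old classifier correct on all remaining data, yet every justified replacement is almost as large as the data set.

### 3.4 Prime implicants

An *implicant* of a function is a term on which it equals 1. It is *prime* if it is a maximal subcube with this property. We call an extension $g$ *fully justified* if every prime implicant of $g$ is a pattern and every prime implicant of $\overline g$ is a co-pattern.

**Example 3.6.** Write the points of $\mathbb B^6$ as pairs $(S,y)$, where $S\subseteq\mathbb Z_5$ is the set of indices $i$ with $x_i=1$, and $y\in\mathbb B$. The following table defines 20 observations.

| $i$ | $S=\{i\}$ or $S=\{i-1,i+1\}$ | Label for $y=0$ | Label for $y=1$ |
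|---|---|---|---|
| 0 | $\{0\},\ \{4,1\}$ | 0 | 0 |
| 1 | $\{1\},\ \{0,2\}$ | 1 | 0 |
| 2 | $\{2\},\ \{1,3\}$ | 0 | 1 |
| 3 | $\{3\},\ \{2,4\}$ | 1 | 0 |
| 4 | $\{4\},\ \{3,0\}$ | 0 | 1 |

**Theorem 3.7.** *The pdBf of Example 3.6 has no fully justified extension.*

Thus every classifier that fits these data has, for some decision, a sufficient reason that applies to no observation. The proof ends with the same parity obstruction that prevents a transitive orientation of the 5-cycle [9]. Replacing the cycle by a hypergraph leads to our last result.

**Theorem 3.8.** *Given $T$ and $F$ as lists of points, it is NP-hard to decide whether $(T,F)$ has a fully justified extension.*

## 4 Future research

Our results concern the worst case, and classifiers that fit the data exactly. Several questions remain. What is the price of justification if a fixed fraction of the observations may be discarded? For a fixed degree $d\ge3$, where between Theorem 3.2 and Proposition 3.3 does the correct exponent lie? Can the gap of about 2 in the bounds on $\delta(d,k)$ for large $d,k$ be closed? What is the exact complexity of the problem in Theorem 3.8, which we have not shown to belong to NP?

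## A Proofs of main results

### A.1 Forced classifications

In (1), the variables with the same $i$ form a *block*, and those with the same $(i,l)$ form a *row*. We use points in which each row is either *blank* (all zeros) or *carries a symbol* $j\in\mathbb Z_r$ (its only 1 is in position $j$). A block of such a point is called

- *balanced* if all its rows carry symbols and these sum to 0 in $\mathbb Z_r$;
- *unbalanced* if all its rows carry symbols and their sum is not 0;
- *incomplete* if exactly one of its rows is blank.

The numbers of blocks of these three kinds are $r^{d-1}$, $(r-1)r^{d-1}$ and $dr^{d-1}$. An incomplete block has a unique balanced completion.

Let $P$ be the set of points all of whose blocks are balanced. Let $T$ be the set of points with one unbalanced block and $m-1$ incomplete blocks. For $v\in P$, the *shell* $\Sigma(v)$ consists of the $d^m$ points obtained from $v$ by blanking one row in each block. Distinct probes have disjoint shells, because completions are unique. Define

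$$F_H=\bigcup_{v\in H}\Sigma(v).$$

**Lemma A.1.** *If $v\in P$ and $a\in T$, then $[v,a]$ meets $\Sigma(v)$.*

*Proof.* No block of $a$ is balanced, so each block has a row in which $a$ differs from $v$. In this row, $a$ has a 0 at the position of the only 1 of $v$. Blanking one such row of $v$ in every block therefore gives a point of $[v,a]\cap\Sigma(v)$. □

**Lemma A.2.** *If $v\in P$ and $b\in F_P\setminus\Sigma(v)$, then $[v,b]$ meets $T$.*

*Proof.* For some $i$, the completion of block $i$ of $b$ differs from block $i$ of $v$. Hence some row of this block carries different symbols in $b$ and in $v$. Take block $i$ of $v$ and replace this one row by the row of $b$. The resulting block is unbalanced. Substituting it for block $i$ of $b$ gives a point of $T$. Each row of this point comes from $v$ or from $b$, so the point lies in $[v,b]$. □

**Proof of Theorem 3.1.** Clearly $|P|=N$. The function $f$ equals 1 exactly when some block has no blank row, so it extends $(T,F_H)$. No observation has a balanced block, which completes (i).

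We have $|T|=m(r-1)d^{m-1}N$ and $|F_H|\le d^mN$, which gives (ii).

If $v\in H$, then by Lemma A.1 every term covering $v$ and a point of $T$ meets $\Sigma(v)\subseteq F_H$. So no pattern covers $v$. If $v\notin H$, then $F_H$ is disjoint from $\Sigma(v)$. By Lemma A.2, every term covering $v$ and a point of $F_H$ meets $T$, so no co-pattern covers $v$. This proves (iii). □

**Proof of Theorem 3.2.** (a) In a justified rule system, each $v\in H$ is covered by a negative rule $t_v$, which is a co-pattern. By Lemma A.2,

$$\emptyset\ne t_v\cap F_H\subseteq\Sigma(v). \tag{2}$$

Hence every set of precedents meets each of the $|H|$ disjoint shells.

If $t_v$ covered another probe $v'$, the same lemma would give $t_v\cap F_H\subseteq\Sigma(v')$, contrary to (2). Thus $t_v$ covers only one probe, and the rules $t_v$ are distinct.

Suppose that two rows of some block contain no variable of $t_v$. Adding $1$ and $-1$ to the symbols of $v$ in these rows gives a second probe covered by $t_v$, which is impossible. So $t_v$ has at least $d-1$ literals in every block.

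(b) We use Shannon's counting argument [13]. Let $k=\lfloor N/(4\log(4n+4N))\rfloor$. If $k=0$ there is nothing to prove. Otherwise, circuits with at most $k$ gates can be padded to exactly $k$ gates, and so they compute at most

$$\big(16(n+k)^2\big)^k\le(4n+4N)^{2k}\le2^{N/2}$$

functions. By Theorem 3.1(iii), each function is a bi-theory of $(T,F_H)$ for at most one of the $2^N$ sets $H$. □

### A.2 Sharpness of the bounds

**Proof of Proposition 3.3.** Any decision tree computing an extension can be pruned as follows. As long as some test has a branch that receives no observation, replace the test by the subtree on its other branch. Each observation still reaches the same leaf, and in the end every leaf receives an observation. The paths to the leaves then form a justified rule system. Pruning increases neither the depth nor the number of leaves of either label.

It therefore suffices to build suitable trees for the function $g$ represented by the given system. Consider a node whose subcube is $Q$, and call a rule *alive* if it meets $Q$. If $g$ is constant on $Q$, the node is a leaf. Otherwise some positive rule $t$ and some negative rule are alive. Every live negative rule is disjoint from $t$, so it contains the complement of a literal of $t$. The variable of this literal is untested, because both rules meet $Q$.

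(a) Some untested literal of $t$ appears complemented in at least a fraction $1/d$ of the live negative rules. Test its variable, and call the branch on which the literal is true *heavy*. A heavy branch multiplies the number of live negative rules by at most $1-1/d$.

Some negative rule is alive at every internal node and at every negative leaf. Paths to these nodes therefore have at most $K$ heavy branches, and paths to positive leaves have at most $K+1$. Encode each leaf by the set of depths at which its path takes a heavy branch. Distinct leaves receive distinct subsets of $\{1,\dots,n\}$, and both bounds follow.

(b) Test all untested variables of $t$, and repeat with another live positive rule until $g$ is constant. Each round makes at most $d$ tests, including a new variable of every live negative rule. After $k$ rounds, either no negative rule is alive or one of them has all its variables tested and contains the current subcube. In both cases $g$ is constant there. □

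**Proof of Corollary 3.4.** The upper bounds follow from Proposition 3.3 and the inequality $\binom n{\le m}\le(\mathrm en/m)^m$.

For the lower bound on $\beta$, apply Theorem 3.2(a) with $H=P$, $d=2$ and $r=\lfloor n/(2m)\rfloor$. Set any surplus variables to 0 in all observations. Substituting 0 for these variables in a justified system leaves it justified, so the bound is unaffected.

For the lower bound on $\delta$, take $H=P$, $r=2$ and $m=\lfloor k/2\rfloor$. □

### A.3 Deleting one observation

The five terms

$$z_0\overline z_1,\qquad z_1\overline z_2,\qquad z_2\overline z_0,\qquad z_0z_1z_2,\qquad \overline z_0\overline z_1\overline z_2 \tag{3}$$

partition $\mathbb B^3$. This is a familiar example of a subcube partition that comes from no decision tree. We use it to supply support for unsupported rules while preserving forced classifications.

**Lemma A.3.** *Let $(T,F)$ be a pdBf on $\mathbb B^n$, and put $D=T\cup F$. Suppose that it has a consistent system of $s_0$ rules whose positive rules have degree $d$. Then there are a pdBf $(\hat T,\hat F)$ on $\mathbb B^3\times(\mathbb B^n)^3$ and a point $b^\circ\notin\hat T\cup\hat F$ such that:*

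(i) *$|D|\le|\hat T|+|\hat F|\le12s_0^2|D|$;*

(ii) *$(\hat T,\hat F\cup\{b^\circ\})$ has a justified system of $3s_0+2$ rules whose positive rules have degree $d+2$;*

(iii) *the map $x\mapsto(000,x,x,x)$ sends $F^+$ into $\hat F^+$ and $T^+$ into $\hat T^+$.*

*Proof.* Let $g$ be the function represented by the given system. Choose one point in each of its rules, and let $W$ be the set of chosen points. Indices are taken modulo 3.

Define $\hat g(z,x^0,x^1,x^2)=g(x^i)$ if $z_i\overline z_{i+1}=1$, and $\hat g=0$ if $z\in\{000,111\}$. This is well defined by (3). Let $\hat D$ consist of the points $(z,x^0,x^1,x^2)$ for which some index $i$ satisfies

$$z_i=1,\qquad x^i\in D,\qquad x^{i+1},x^{i+2}\in W. \tag{4}$$

Split $\hat D$ into $\hat T$ and $\hat F$ according to $\hat g$, and let $b^\circ$ be any point with $z=000$. Counting the choices in (4) gives (i).

For every given rule $t$ and every $i$, take the rule $z_i\overline z_{i+1}\,t(x^i)$, with the sign of $t$. Add the last two terms of (3) as negative rules. This is a rule system for $\hat g$.

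The rule $z_i\overline z_{i+1}\,t(x^i)$ covers a point with $z_{i+2}=1$, $x^i\in W\cap t$, $x^{i+1}\in W$ and $x^{i+2}\in D$. This point satisfies (4) with the index $i+2$, so it is an observation. The rule $z_0z_1z_2$ also meets $\hat D$, and the rule $\overline z_0\overline z_1\overline z_2$ covers $b^\circ$. This proves (ii).

For (iii), suppose that a pattern $Q=Z\times Q^0\times Q^1\times Q^2$ of $(\hat T,\hat F)$ covers $(000,x,x,x)$. It also covers an observation $(z,x^0,x^1,x^2)$, which satisfies (4) for some $i$. In particular, $Q^i$ meets $D$. Since the subcube $Z$ contains $000$ and $z$, it contains the unit vector $\mathbf e_i$.

Take any $u\in Q^i\cap D$. Replacing $z$ by $\mathbf e_i$ and $x^i$ by $u$ gives a point of $Q\cap\hat D$ with label $g(u)$. As $Q$ is a pattern, $g(u)=1$, and so $u\in T$. Thus $Q^i$ is a pattern of $(T,F)$ covering $x$, and $x\notin F^+$. The same argument for co-patterns gives the assertion about $T^+$. □

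**Proof of Theorem 3.5.** Let $m$ be even, and take $d=2$ and $r=2^{m/2}$ in Theorem 3.1. Then

$$n=2m2^{m/2},\qquad N=2^{m^2/2},$$

and $f$ has a system of $s_0=(m+1)2^m$ rules. Put $s=3s_0+2$, so that $3n+3\le s$ and $\log s=m+O(\log m)$.

Apply Lemma A.3 to each $(T,F_H)$, obtaining $(\hat T_H,\hat F_H)$. By part (iii) of the lemma, every bi-theory $g$ of this pdBf satisfies

$$H=\{v\in P: g(000,v,v,v)=0\}.$$

Different sets $H$ therefore have disjoint families of bi-theories. The count in the proof of Theorem 3.2(b), with $3n+3$ inputs, gives a set $H$ for which all bi-theories need $\Omega(N/\log N)$ gates.

The required pdBf is $(\hat T_H,\hat F_H\cup\{b^\circ\})$. By Theorem 3.1(ii) and Lemma A.3(i), its size satisfies $N\le M\le2^{O(m)}N$. Hence $M=s^{(1/2+o(1))\log s}$ and $N/\log N=M^{1-o(1)}$. Lemma A.3(ii) supplies the system of $s$ rules. □

### A.4 Prime implicants

Call a subcube *monochromatic* if $g$ is constant on it. An extension $g$ is fully justified if and only if every monochromatic subcube lies in a monochromatic subcube that contains an observation. In this section we identify sets with their characteristic vectors.

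**Proof of Theorem 3.7.** Suppose that $g$ is fully justified, and let $G(S)$ be the two-letter word $g(S,0)\,g(S,1)$. The data say that $G(\{i\})=G(\{i-1,i+1\})=c_i$, where

$$c_0=00,\qquad c_1=c_3=10,\qquad c_2=c_4=01.$$

Note that $c_i\ne c_{i+1}$ for all $i\in\mathbb Z_5$.

Put $Y(00)=\{0,1\}$, $Y(10)=\{0\}$ and $Y(01)=\{1\}$. Viewed as a function of $y$, each of these three words $c$ is constant on $Y(c)$, and neither of the other two agrees with $c$ throughout $Y(c)$.

No observation has $x_i=x_{i+1}=1$. Consequently:

$(*)$ A monochromatic term containing the literals $x_i$ and $x_{i+1}$ remains monochromatic after a suitable one of the two is deleted.

*Step 1: $G(\{i,i+1\})\in\{c_i,c_{i+1}\}$.* Let $c=G(\{i,i+1\})$. If $c=11$, then $(*)$ applied to $\{\{i,i+1\}\}\times\mathbb B$ gives $c_i=11$ or $c_{i+1}=11$, which is false. Otherwise, apply $(*)$ to $\{\{i,i+1\}\}\times Y(c)$. It shows that $c_i$ or $c_{i+1}$ agrees with $c$ on $Y(c)$, and hence equals $c$.

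Say that a vertex $i$ *wins* an incident edge $E$ of the 5-cycle if $G(E)=c_i$. By Step 1, every edge has exactly one winner.

*Step 2: $G(\{i-1,i,i+1\})=c_i$.* For each $y$, some monochromatic subcube contains $(\{i-1,i,i+1\},y)$ and an observation $(S,y')$. If $i\notin S$, the subcube contains $(\{i-1,i+1\},y)$. If $i\in S$, then $i\pm1\notin S$, and the subcube contains $(\{i\},y)$. Both points have label $c_i(y)$.

*Step 3: a vertex that wins one of its edges wins both.* Suppose that $i$ wins $\{i,i+1\}$; the other case is symmetric. By Step 2, the subcube

$$\big\{\{i,i+1\},\{i-1,i,i+1\}\big\}\times Y(c_i)$$

is monochromatic. If it remained so after deletion of $x_i$, then $c_{i+1}$ would agree with $c_i$ on $Y(c_i)$, which is false. By $(*)$, it remains monochromatic after deletion of $x_{i+1}$. Thus $G(\{i-1,i\})$ agrees with $c_i$ on $Y(c_i)$, and by Step 1 it equals $c_i$.

Every vertex therefore wins zero or two edges. This is impossible, since there are five edges. □

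For the hardness proof we need more than three "colors". For $\kappa\ge2$, define functions $h_1,\dots,h_\kappa$ of $\omega=(w,y)\in\mathbb B^\kappa\times\mathbb B$ by

$$h_j(w,0)=1\iff w=\mathbf e_j,\qquad h_j(w,1)=1\iff w=\mathbf e_i\text{ for some }i\ne j.$$

For $J\subseteq\{1,\dots,\kappa\}$, let $W_J$ be the subcube given by $y=0$ and $w_i=0$ for all $i\in J$. Then

$$h_j\text{ vanishes on }W_J\iff j\in J. \tag{5}$$

**Lemma A.4.** *Let $h$ be a Boolean function on $\mathbb B^{\kappa+1}$. Suppose that on every subcube where $h$ is constant, it agrees with some $h_j$. Then $h$ is one of $h_1,\dots,h_\kappa$.*

*Proof.* Considering single points shows that $h(w,y)=0$ unless $w$ is a unit vector. No $h_j$ is constant on $\{\mathbf e_i\}\times\mathbb B$, so $h(\mathbf e_i,0)\ne h(\mathbf e_i,1)$ for all $i$.

Let $L=\{i:h(\mathbf e_i,0)=1\}$. No $h_j$ vanishes on the whole subcube $y=0$, so $L\neq\emptyset$. If $L$ contained distinct indices $i,i'$, then $h$ would vanish on $[\mathbf e_i,\mathbf e_{i'}]\times\{1\}$, and no $h_j$ does. Hence $L=\{j\}$ for some $j$, and $h=h_j$. □

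**Proof of Theorem 3.8.** We reduce from the following NP-complete problem ([12]; [8, problem LO4]): given clauses of three distinct unnegated variables, is there an assignment that makes exactly one variable true in each clause?

*The construction.* Form a hypergraph with a vertex for every occurrence of a variable, and a three-element edge for every clause. For each two consecutive occurrences $u,u'$ of the same variable, add a new vertex $p$ and the edges $\{u,p\}$ and $\{p,u'\}$. The instance is satisfiable if and only if some vertex set $X$ meets every edge exactly once.

Every vertex lies in at most three edges and has at most four neighbors. Two distinct intersecting edges share exactly one vertex. Their union has at most four vertices and contains no third edge.

Call a vertex set *independent* if it contains no edge, and *local* if it lies in one edge or in the union of two intersecting edges. Each vertex has at most 16 others within distance two. We can therefore assign marks $\chi(u)\in\{1,\dots,17\}$ greedily, so that the vertices of any local set have distinct marks.

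Define the color $\lambda(S)$ to be the set $\chi(S)$ if $|S|\le4$, and a special symbol $\infty$ otherwise. The number $\kappa$ of possible colors is an absolute constant, and we identify the colors with $1,\dots,\kappa$. Note that $\lambda$ is injective on the subsets of any local set.

The observations are the pairs $(S,\omega)$ with $S$ independent, $|S|\le20$ and $\omega\in\mathbb B^{\kappa+1}$. The label of $(S,\omega)$ is $h_{\lambda(S)}(\omega)$. This pdBf can be listed in polynomial time.

*From a solution to an extension.* Let $X$ meet every edge exactly once. Obtain $\rho(S)$ from $S$ by deleting every vertex of $X$ that belongs to an edge contained in $S$. Put

$$g(S,\omega)=h_{\lambda(\rho(S))}(\omega).$$

Since $\rho$ fixes independent sets, $g$ is an extension.

Each deleted vertex has a neighbor in $S\setminus X$, and each vertex of $S\setminus X$ has at most three neighbors in $X$. Hence $|\rho(S)|\ge|S|/4$, and $\lambda(\rho(S))=\infty$ whenever $|S|\ge20$.

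Let $Q$ be a maximal monochromatic subcube, and let $S$ be the set of vertices whose variables it fixes to 1. If $|S|>20$, any one of these literals could be deleted, contrary to maximality. Suppose that $S$ contains an edge, and let $u$ be its vertex in $X$. No edge through $u$ contains another vertex of $X$, so $\rho(S'\setminus\{u\})=\rho(S')$ for all $S'\supseteq S$. The literal of $u$ could then be deleted, again contrary to maximality.

Thus $S$ is independent and $|S|\le20$, so $Q$ contains an observation. Hence $g$ is fully justified.

*From an extension to a solution.* Let $g$ be fully justified. If $g(S,\cdot)$ is constant on a subcube $W$, then $\{S\}\times W$ lies in a monochromatic subcube containing an observation $(I,\omega)$. So $g(S,\cdot)$ agrees with $h_{\lambda(I)}$ on $W$. By Lemma A.4, $g(S,\cdot)=h_{\gamma(S)}$ for a unique color $\gamma(S)$. On independent local sets, $\gamma=\lambda$.

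We claim that whenever $S\subseteq S'$,

$$\gamma([I,S'])=\gamma([S,S'])\quad\text{for some independent } I\subseteq S. \tag{6}$$

Put $J=\gamma([S,S'])$. By (5), $g$ vanishes on $[S,S']\times W_J$. It therefore vanishes on $C\times W_J$ for some subcube $C\supseteq[S,S']$ containing an independent set $I'$. The set $I=I'\cap S$ is independent, and $[S,S']\subseteq[I,S']\subseteq C$. By (5), $\gamma(C)\subseteq J$, which proves (6).

Let $S$ be local. Taking $S'=S$ in (6), and using the injectivity of $\lambda$, we find a unique independent set $\pi(S)\subseteq S$ with $\gamma(S)=\lambda(\pi(S))$. Moreover, $\pi$ is constant on $[\pi(S),S]$. Since $\pi$ fixes independent sets, $\pi(S)$ is a maximal independent subset of $S$.

Write $+$ and $-$ for adding and removing a vertex. For every edge $E$ we have $\pi(E)=E-u$ for some $u\in E$, and we say that $E$ *selects* $u$.

Next let $a\notin S$, with $S+a$ local, and apply (6) with $S'=S+a$. On $[I,S+a]$, the map $\pi$ takes only the values $\pi(S)$ and $\pi(S+a)$. In particular, $I=\pi(I)$ is one of these two sets. If $I=\pi(S+a)$, then $\pi$ is constant on $[I,S+a]$, which contains $S$. In either case $I=\pi(S)$, and therefore

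$$\pi(\pi(S)+a)\in\{\pi(S),\ \pi(S+a)\}. \tag{7}$$

It follows that

$$\pi(S+a)=\pi(S)+a\quad\text{whenever }\pi(S)+a\text{ is independent.} \tag{8}$$

Suppose that an edge $E$ selects $u$, while another edge $E'$ through $u$ selects $b\ne u$. Put $U=E\cup E'$ and choose $a\in E-u$. Then $a\notin E'$ and $b\notin E$. The only edges contained in $U$ are $E$ and $E'$, so $U-u$ and $U-a-b$ are independent. Applying (8) repeatedly, starting from $E$ and from $E'$ respectively, gives

$$\pi(S)=S-u\quad\text{for }E\subseteq S\subseteq U,\qquad\quad \pi(U-a)=U-a-b.$$

Now (7) with $S=U-a$ yields $\pi(U-b)\in\{U-a-b,\ U-u\}$. But $E\subseteq U-b$, so $\pi(U-b)=U-b-u$, a contradiction.

Thus a vertex selected by one edge is selected by every edge containing it. The selected vertices therefore meet each edge exactly once, and the instance is satisfiable. □
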